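# Moment Equivalence Decides the Equality of Self-Similar Measures on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether two iterated function systems generate the same measure or the same set. Comparing moments eventually separates two different measures, but gives no stopping rule when they are equal. We supply such a rule. For any graph-directed affine system with algebraic maps whose linear parts generate a virtually solvable group, we compute a number of moments that determines equality for all probability weights at once. Equality is therefore decidable for all self-similar measures with algebraic data on the line and in the plane, with arbitrary overlaps, ratios and rotations. The same holds for diagonal and triangular self-affine measures in every dimension, where equality of attractors is known to be undecidable. We deduce that equality of self-similar sets on the line and in the plane is decidable under the open set condition. For rational data on the line, we show that equality of measures is in PSPACE.

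## 1 Introduction

An iterated function system (IFS) describes a fractal set or measure by a finite list of contractions. The description is far from unique, and two systems with no common iterate can generate the same object. A basic problem is to recognize when this happens.

Feng and Wang (2009) began a systematic study of the systems that generate a given self-similar set. Deng and Lau (2013, 2017) continued it for homogeneous systems under separation conditions. Elekes, Keleti and Máthé (2010) constrained the self-embeddings of strongly separated sets, and Zhang (2026) studied minimal generating systems of self-similar measures. When all maps use one integer base, attractors can be represented by automata, and hence compared (Charlier, Leroy and Rigo, 2015). To our knowledge, no general decision procedure was known even for two self-similar measures on the line with rational data.

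The general results on decidability are negative. Dube (1993) proved that one cannot decide whether an attractor meets a given segment. Jolivet and Kari (2014) proved that one cannot decide whether the attractor of a planar graph-directed system is the unit square, even for three states and rational diagonal maps. Positive results exist for neighbouring questions. Multiplicity equivalence of multi-tape automata is decidable (Harju and Karhumäki, 1991), as is equivalence of undiscounted cost distributions (Kiefer et al., 2012). Both concern finite runs, whereas a self-similar measure is a limit over infinite runs. For a Markov chain with one rational discount factor, Bertrand et al. (2026) compute the mass that the discounted sum places on a given rational point.

Our approach comes from reinforcement learning. Kastner, Erdogdu and Farahmand (2023) replace equality of return distributions by equality of finitely many Bellman-closed statistics, such as moments. For them this is a tractable relaxation. A self-affine measure is a return distribution with a matrix-valued discount, so the same relaxation applies to fractals. This leads to the following question: *can one compute an order at which moment equivalence becomes exact?* Our contributions are as follows.

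- We show that such an order always exists, and explain why existence alone does not decide equality (Section 3).
- We show that it is computable when the linear parts generate a virtually solvable group (Section 4).
- We prove this by introducing finite algebraic certificates and showing that one always exists (Section 5).
- We derive decision procedures for measures and for sets, with a PSPACE bound for rational measures on the line (Section 6).

Proofs are in Appendix A. Appendix B describes the cases that remain open.

### Notation

We write $\overline{\mathbb Q}\subset\mathbb C$ for the algebraic numbers, $g_\#\nu$ for the image of a measure under $g$, and $\mathcal H^\beta$ for Hausdorff measure. Matrix norms are Euclidean operator norms. For $\alpha\in\mathbb N^d$, put $z^\alpha=\prod_i z_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Modules are left modules unless stated otherwise.

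## 2 Background

### 2.1 Graph-directed systems

A *system* is a finite directed multigraph with states $\mathcal X$ and edges $\mathcal E$, together with an invertible affine map $g_e(z)=A_ez+r_e$ of $\mathbb R^d$ for each edge. The edge $e$ runs from $e^-$ to $e^+$, and $n=|\mathcal X|$. We require that every state has an outgoing edge and that, for some $\ell\ge1$,

$$\|A_{e_1}\cdots A_{e_\ell}\|<1\quad\text{for every path }e_1\cdots e_\ell. \tag{1}$$

An IFS is a system with one state. A system is *self-similar* if its maps are similarities, and *algebraic* if the entries of all $A_e$ and $r_e$ are algebraic.

The *attractor* $K_x$ is the compact set of sums

$$\sum_{t\ge1}A_{e_1}\cdots A_{e_{t-1}}r_{e_t} \tag{2}$$

over infinite paths from $x$. A *weighting* $p$ assigns a probability vector to the edges leaving each state. We write $\mathcal W$ for the set of weightings. Let $\eta_x^p$ be the law of (2) when the path is drawn according to $p$. These laws are the unique probability measures satisfying the distributional Bellman equation

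$$\eta_x^p=\sum_{e^-=x}p_e\,(g_e)_\#\eta^p_{e^+}. \tag{3}$$

If all weights are positive, the support of $\eta_x^p$ is $K_x$. For an IFS these are the usual invariant set and measure (Hutchinson, 1981). To compare two systems, we compare two states of their disjoint union.

### 2.2 Moment equivalence

For a compactly supported signed measure $\nu$, the *moment sketch* of order $N$ is

$$\psi^N(\nu)=\Big(\int z^\alpha\,d\nu\Big)_{|\alpha|\le N}.$$

Equation (3) induces a finite linear system for these moments. This is classical for fractals (Barnsley and Demko, 1985), and is called Bellman closedness in reinforcement learning (Rowland et al., 2019). Adapting the equivalence classes of Kastner et al. (2023), we define

$$\mathcal W^N(x,y)=\{p\in\mathcal W:\psi^N(\eta^p_x)=\psi^N(\eta^p_y)\},\qquad
\mathcal W^\infty(x,y)=\{p\in\mathcal W:\eta^p_x=\eta^p_y\}.$$

Moments determine compactly supported signed measures, so $\mathcal W^\infty(x,y)=\bigcap_N\mathcal W^N(x,y)$.

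## 3 Limitations of direct comparison

One might try to certify equality by finding a common iterate of the two systems. This fails already for Lebesgue measure.

**Example 3.1.** The maps $z/2,\ (z+1)/2$ with equal weights generate Lebesgue measure on $[0,1]$. So do the maps $z/3,\ (2z+1)/3$ with weights $1/3,\ 2/3$. No nonempty composition from the first system has the same ratio as one from the second.

Comparing moments is more promising.

**Proposition 3.2.** *For every system and states $x,y$, there is an $N$ with $\mathcal W^N(x,y)=\mathcal W^\infty(x,y)$. For an algebraic system, a semialgebraic description of any given $\mathcal W^N(x,y)$ is computable.*

The first assertion comes from Hilbert's basis theorem, which does not tell us when the sequence has stabilized. A long run of equal moments is inconclusive.

**Example 3.3.** Fix $k\ge1$. Give the map $z/2+j$ the weight $2^{1-k}\binom kj$, for $0\le j\le k$. The even indices form one weighted IFS and the odd indices another. The sum $\sum_j(-1)^j\binom kj j^i$ vanishes for $i<k$ and is nonzero for $i=k$. By (3), the two measures first differ in their $k$th moment.

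## 4 The moment equivalence principle

**Definition 4.1.** A system is *virtually solvable* if the group generated by its matrices $A_e$ has a solvable subgroup of finite index.

**Example 4.2.** Every self-similar system on the line or in the plane is virtually solvable, because $\mathbb R^\times$ and $\mathbb R_{>0}\times O(2)$ are solvable. In any dimension, a system is virtually solvable if its matrices commute, are all upper triangular, or are all products of diagonal and permutation matrices.

Our main result makes Proposition 3.2 effective for these systems.

**Theorem 4.3.** *There is an algorithm which, given an algebraic virtually solvable system, returns an integer $N$ such that, for every $p\in\mathcal W$ and every $c\in\mathbb R^{\mathcal X}$,*

$$\psi^N\Big(\sum_xc_x\eta_x^p\Big)=0\quad\Longrightarrow\quad\sum_xc_x\eta_x^p=0.$$

*In particular, $\mathcal W^N(x,y)=\mathcal W^\infty(x,y)$ for all states $x,y$.*

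The theorem assumes no separation condition and no arithmetic relation between the contraction ratios. The integer $N$ depends only on the graph and the maps, so it also covers transcendental weights. We use this uniformity to compare sets in Section 6.

## 5 Certificates for moment equivalence

We look for an operator that annihilates $\sum_xc_x\eta^p_x$, but cannot annihilate a measure whose first nonzero moment has high degree. The method is analogous to bounding the order of a power series by the indicial equation of a differential equation. In several variables, an arbitrary indicial equation can have infinitely many solutions. The main task is to find an operator whose indicial equation we can control.

### 5.1 Reduction to triangular systems

**Proposition 5.1.** *It suffices to prove Theorem 4.3 when all $A_e$ are upper triangular in a given basis of $\overline{\mathbb Q}^{\,d}$.*

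We work in that basis, since a complex linear change of coordinates preserves the polynomials of degree at most $N$. Identify $g_e$ with the matrix $\begin{pmatrix}A_e&r_e\\0&1\end{pmatrix}$, whose entries lie in a number field $\mathbb k$. Let $a_e$ be its diagonal part.

Let $U$ be the group of all upper unitriangular $(d+1)\times(d+1)$ matrices over $\mathbb k$. Let $D$ be the abelian group generated by the $a_e$. Then $\Gamma=U\rtimes D$ is a group of affine maps containing every $g_e$.

Treat the weights $p_e$ and coefficients $c_x$ as indeterminates, and form the rings

$$\Lambda=\overline{\mathbb Q}[(p_e),(c_x)],\qquad R=\Lambda[\Gamma].$$

The *symbol* is the $\Lambda$-algebra homomorphism $\sigma:R\to\Lambda[D]$ given by $\sigma(ua)=a$. Define the Bellman matrix $T\in R^{n\times n}$ and an element $\Delta\in\Lambda[D]$ by

$$T_{xy}=\sum_{e^-=x,\ e^+=y}p_eg_e,\qquad \Delta=\det(1-\sigma T).$$

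Let $\Xi$ be the group of characters of $D$ generated by

$$a\longmapsto\iota(a_{ii}/a_{jj}),\qquad 1\le i<j\le d+1,$$

where $\iota$ ranges over the embeddings $\mathbb k\to\overline{\mathbb Q}$. Each $\xi\in\Xi$ defines a $\Lambda$-algebra automorphism $\tau_\xi$ of $\Lambda[D]$ by $\tau_\xi(a)=\xi(a)a$.

### 5.2 Soundness and existence

**Definition 5.2.** Regard $c=(c_x)$ as a row vector. A *certificate* consists of $L\in R$, a row vector $Z\in R^n$, and characters $\xi_1,\dots,\xi_h\in\Xi$ such that

$$Lc=Z(1-T),\qquad \sigma L=\prod_{i=1}^h\tau_{\xi_i}(\Delta). \tag{4}$$

Both identities involve finite sums and can be checked by exact arithmetic.

**Example 5.3.** We illustrate (4) with $p$ and $c$ fixed. Let $a(z)=z/2$, $b(z)=z/3$ and $u(z)=z+1$. The binary and ternary descriptions of Lebesgue measure have Bellman operators

$$T_1=\tfrac12a(1+u),\qquad T_2=\tfrac13b(1+u+u^2).$$

They commute, since both products equal $\frac16ab(1+u+\dots+u^5)$. For $c=(1,-1)$, take $L=(1-T_1)(1-T_2)$ and $Z=(1-T_2,\ T_1-1)$. The symbol is $(1-a)(1-b)$. A first unequal moment, of degree $k$, would have to satisfy $(1-2^{-k})(1-3^{-k})=0$. Equality of total masses therefore forces equality of the measures.

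**Proposition 5.4.** *From a certificate one can compute an integer $N$ satisfying the conclusion of Theorem 4.3.*

The example relies on commutation, but the existence of a certificate does not.

**Theorem 5.5.** *Every algebraic triangular system has a certificate.*

The ring $R$ is not Noetherian. We construct a certificate in a Noetherian completion by an Artin–Rees argument, and then use flatness to replace it with a finite one.

Theorem 4.3 follows: apply Proposition 5.1, enumerate candidates until one satisfies (4), and apply Proposition 5.4.

## 6 Deciding equality of measures and sets

**Corollary 6.1.** *Given two algebraic systems whose union is virtually solvable, and a state of each, one can compute the semialgebraic set of all pairs of weightings that give the same measure. In particular, equality is decidable for:*

1. *self-similar measures on the line or in the plane, with algebraic maps and weights;*
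2. *self-affine measures in any dimension, with upper triangular linear parts and algebraic maps and weights.*

*Both statements include graph-directed systems and allow arbitrary overlaps.*

The second class contains the systems of Jolivet and Kari (2014, Theorem 4.1 and Remark 4.3). For these, one cannot decide whether $K_x=[0,1]^2$. Yet one can decide whether $\eta_x^p$ is Lebesgue measure on $[0,1]^2$, and whether some weighting makes it so.

Sets can be compared when they carry a canonical invariant measure. An IFS satisfies the *open set condition* if its maps send some nonempty open set to pairwise disjoint subsets of itself. We call an IFS a *tile system* if $\sum_e|\det A_e|=1$ and its attractor has positive Lebesgue measure.

**Theorem 6.2.** *Equality of attractors is decidable for two algebraic IFSs whose union is virtually solvable, provided each is either a self-similar IFS with the open set condition or a tile system. In particular, it is decidable for algebraic self-similar IFSs with the open set condition on the line and in the plane.*

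The hypotheses are promises about the input. The algorithm needs neither the open set nor the dimension of the attractor.

On the line, a counting argument gives a quantitative result.

**Theorem 6.3.** *Consider a system on $\mathbb R$ with rational maps, $0<|A_e|<1$, and a rational weighting, of total bit length $b$. If $\eta_x^p\ne\eta_y^p$, the two measures differ in a moment of order at most $2^{\operatorname{poly}(b)}$. Their equality is decidable in PSPACE.*

## 7 Conclusion

For algebraic virtually solvable systems, moment equivalence coincides with equality of measures at a computable order. This settles the equality problem for self-similar measures with algebraic data in dimensions one and two, and for triangular self-affine measures in every dimension. Because the order is uniform in the weights, it also settles the equality problem for self-similar sets with the open set condition in dimensions one and two.

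## A Proofs

### A.1 Section 3 proofs

**Proof of Proposition 3.2.** Put $m_k(x)=\int z^{\otimes k}\,d\eta_x^p$, so that $m_0(x)=1$. Expanding (3) expresses $(1-P_k)m_k$ linearly in $m_0,\dots,m_{k-1}$, where

$$(P_kv)(x)=\sum_{e^-=x}p_eA_e^{\otimes k}v(e^+).$$

For $k\ge1$, condition (1) shows that $P_k^\ell$ is a strict contraction in the norm $\max_x\|v(x)\|$. Hence $1-P_k$ is invertible for every $p\in\mathcal W$.

By induction, every moment is a rational function of $p$ whose denominator does not vanish on $\mathcal W$. For algebraic systems these functions are computable. The set $\mathcal W^N(x,y)$ is cut out of $\mathcal W$ by the numerators of the moment differences up to degree $N$. By Hilbert's basis theorem, the ideals that these numerators generate stabilize. ∎

### A.2 Section 5 proofs

**Proof of Proposition 5.1.** Let $G$ be the group generated by the $A_e$. The identity component of its Zariski closure is solvable, so it is triangularizable over $\overline{\mathbb Q}$ by the Lie–Kolchin theorem. Its intersection $G_0$ with $G$ is normal and of finite index.

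Taking $F=G/G_0$ and choosing coset representatives, we obtain a finite group $F$, elements $f_e\in F$, and matrices $H_f\in G$ with $H_1=1$, such that all matrices

$$H_fA_eH_{ff_e}^{-1}\qquad(f\in F,\ e\in\mathcal E)$$

are upper triangular in one algebraic basis. Data with this last property can be checked exactly, so they can be found by enumeration.

Form a system with states $\mathcal X\times F$. Its edge $(e,f)$ runs from $(e^-,f)$ to $(e^+,ff_e)$ and carries the map $H_f\circ g_e\circ H_{ff_e}^{-1}$. Along a path, the linear parts multiply to $H_fA_{e_1}\cdots A_{e_t}H_{f'}^{-1}$. Since $F$ is finite, (1) holds for a possibly larger $\ell$.

Give $(e,f)$ the weight $p_e$. For a path starting at $(x,1)$, the factors $H_f$ cancel in each term of (2). The measure at $(x,1)$ is therefore $\eta_x^p$, and an integer $N$ for the new system also works for the original one. ∎

**Proof of Proposition 5.4.** Find an $\ell$ satisfying (1). For a path of length $\ell$, put $a=a_{e_1}\cdots a_{e_\ell}$. The entries $a_{11},\dots,a_{dd}$ are the eigenvalues of $A_{e_1}\cdots A_{e_\ell}$, so they have modulus less than one. We can thus compute $N$ such that

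$$|\xi_i(a)|\Big(\max_{j\le d}|a_{jj}|\Big)^N<1 \tag{5}$$

for every $i\le h$ and each of the finitely many paths of length $\ell$.

Specialize $p$ to a weighting and $c$ to a real vector. The group $\Gamma$ acts on linear functionals on $\mathbb C[z_1,\dots,z_d]$ by $(g\nu)(P)=\nu(P\circ g)$. This makes the space of functionals an $R$-module. Regard the measures $\eta_x^p$ as functionals, collect them in a column $\eta$, and put $\nu=c\eta$. Equation (3) says that $(1-T)\eta=0$, so (4) gives $L\nu=0$.

Suppose that $\psi^N(\nu)=0$ but $\nu\ne0$. Order monomials first by degree and then lexicographically, with $z_1>\dots>z_d$. Let $z^\alpha$ be the least monomial on which $\nu$ is nonzero. Then $|\alpha|>N$.

Define the character $\chi_\alpha(a)=\prod_{j\le d}a_{jj}^{\alpha_j}$ and extend it linearly. For $g\in\Gamma$, triangularity gives

$$z^\alpha\circ g=\chi_\alpha(\sigma g)\,z^\alpha+\text{a combination of smaller monomials}.$$

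It follows that

$$0=(L\nu)(z^\alpha)=\chi_\alpha(\sigma L)\,\nu(z^\alpha)=\nu(z^\alpha)\prod_{i=1}^h\det(1-Q_i),$$

where

$$(Q_i)_{xy}=\sum_{e^-=x,\ e^+=y}p_e\,\xi_i(a_e)\chi_\alpha(a_e).$$

The probabilities of the paths of length $\ell$ from any state sum to one. By (5), every absolute row sum of $Q_i^\ell$ is therefore less than one. Hence no determinant in the product vanishes, which is a contradiction. All moments of $\nu$ vanish, and so does the measure. ∎

The proof of Theorem 5.5 uses four standard facts.

- **(F1)** A skew group ring of a polycyclic group over a Noetherian ring is Noetherian. The tensor product of a commutative Noetherian algebra with the enveloping algebra of a finite-dimensional Lie algebra is Noetherian (McConnell and Robson, 2001, Chapter 1).
- **(F2)** Suppose a ring is complete and separated for a decreasing filtration indexed by $\mathbb N$, and its associated graded ring is left Noetherian. Then it is left Noetherian and all its left ideals are closed (Bourbaki, 1989, III.2). Indeed, elements of a left ideal whose initial forms generate its graded ideal generate its closure, by successive approximation.
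- **(F3)** Let $H$ be a finitely generated torsion-free nilpotent group with rational Mal'cev Lie algebra $\mathfrak u$. The map $h\mapsto\exp(\log h)$ identifies the completions of $\mathbb Q[H]$ and of the enveloping algebra of $\mathfrak u$ at their augmentation ideals, together with their filtrations (Jennings, 1955; Quillen, 1969, Appendix A).
- **(F4)** In a Noetherian ring, let $I$ be generated by a finite sequence in which each element is central modulo its predecessors. Then $I$ has the Artin–Rees property: for finitely generated modules $Y'\subseteq Y$, the $I$-adic topology of $Y$ induces that of $Y'$ (McConnell and Robson, 2001, §4.2). Consequently, completion is exact on finitely generated modules, and the completed ring is flat.

We first construct the completion. Let $\mathfrak u$ be the strictly upper triangular $(d+1)\times(d+1)$ matrices over $\mathbb k$, viewed as a Lie algebra **over $\mathbb Q$**. Then $\mathfrak g=\overline{\mathbb Q}\otimes_{\mathbb Q}\mathfrak u$ is a direct sum of strictly upper triangular matrix algebras, one for each embedding of $\mathbb k$. List their matrix units as $v_1,\dots,v_m$, in order of decreasing distance from the diagonal. Then, for some $\zeta_i\in\Xi$,

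$$[\mathfrak g,v_i]\subseteq\operatorname{span}(v_1,\dots,v_{i-1}),\qquad av_ia^{-1}=\zeta_i(a)v_i\quad(a\in D). \tag{6}$$

Let $\mathcal U$ be the enveloping algebra of $\mathfrak g$ with scalars extended to $\Lambda$. Let $\widehat B$ be its completion at the ideal generated by $\mathfrak g$, and put $\widehat R=\widehat B\rtimes D$.

For $u\in U$, take the matrix logarithm in $\mathfrak u$ and then the formal exponential in $\widehat B$. By the Baker–Campbell–Hausdorff formula, this defines a $D$-equivariant ring homomorphism $\Lambda[U]\to\widehat B$, and hence a homomorphism $R\to\widehat R$.

The augmentation $\widehat B\to\Lambda$ extends the symbol to $\sigma:\widehat R\to\Lambda[D]$. Write $J$ for its kernel. Each $\tau_\xi$ extends to an automorphism of $\widehat R$ that fixes $\widehat B$ pointwise and preserves $J$. Let $J_i$ be the two-sided ideal of $\widehat R$ generated by $v_1,\dots,v_i$, with $J_0=0$.

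**Lemma A.1.** *The ring $\widehat R$ is left Noetherian and is flat as a right $R$-module. Moreover, $J_m=J$ and*

$$\rho v_i\equiv v_i\tau_{\zeta_i}(\rho)\pmod{J_{i-1}}\qquad(\rho\in\widehat R). \tag{7}$$

*Proof.* The graded ring of $\widehat B$ is generated over $\Lambda$ by the degree-one classes of the $v_i$. Commutators of more than $d$ of these classes vanish, so they generate a finite-dimensional Lie algebra over $\overline{\mathbb Q}$. The graded ring is thus Noetherian by (F1). By (F2), $\widehat B$ is left Noetherian and its ideals are closed. Since $D$ is finitely generated and abelian, (F1) shows that $\widehat R$ is left Noetherian.

The ideal of $\widehat B$ generated by $v_1,\dots,v_m$ is closed, and it is dense in the augmentation kernel. The two coincide, so $J_m=J$.

For $w\in\mathcal U$, relation (6) and the Leibniz rule place $[w,v_i]$ in the ideal generated by $v_1,\dots,v_{i-1}$. Closedness extends this to $w\in\widehat B$. For $a\in D$ we obtain

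$$wav_i=\zeta_i(a)wv_ia\equiv v_i\,\zeta_i(a)wa\pmod{J_{i-1}},$$

which proves (7).

For flatness, consider the finitely generated subgroups $H\le U$ that contain the unitriangular group over the ring of integers of $\mathbb k$. They form a directed family with union $U$. Every element of $U$ has a positive power in each such $H$, by the binomial formula. Thus each $H$ has Mal'cev Lie algebra $\mathfrak u$. By (F3), each ring $\Lambda[H]$ has the same completion $\widehat B$.

Each $\Lambda[H]$ is Noetherian by (F1). A central series of $H$ with cyclic factors gives generators $h_j-1$ of the augmentation ideal, each central modulo its predecessors. By (F4), $\widehat B$ is flat over $\Lambda[H]$. For any $R$-module $Y$, there are natural isomorphisms

$$\widehat R\otimes_RY\;\cong\;\widehat B\otimes_{\Lambda[U]}Y\;\cong\;\varinjlim_H\ \widehat B\otimes_{\Lambda[H]}Y.$$

A directed limit of exact functors is exact, so $\widehat R$ is flat over $R$. ∎

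Let $\mathcal S\subseteq\Lambda[D]$ be the set of finite products of elements $\tau_\xi(\Delta)$ with $\xi\in\Xi$. It is stable under every $\tau_\xi$. Call a finitely generated $\widehat R$-module $Y$ *small* if $sY\subseteq JY$ for some $s\in\mathcal S$.

Extensions of small modules are small. Indeed, $s'Y'\subseteq JY'$ and $s''Y\subseteq JY+Y'$ imply $s's''Y\subseteq JY$. The next lemma adapts the classical Artin–Rees argument for a normal element.

**Lemma A.2.** *Every submodule of a small module is small.*

*Proof.* We prove the claim for modules annihilated by $J_i$, by downward induction on $i$. For $i=m$, smallness means $sY=0$, which passes to submodules.

Assume the claim for $i$. Let $Y$ be small with $J_{i-1}Y=0$, choose $s\in\mathcal S$ with $sY\subseteq JY$, and let $Y'\subseteq Y$ be a submodule. Put $v=v_i$ and $\tau=\tau_{\zeta_i}$. By (7), the identity $\rho v^j=v^j\tau^j(\rho)$ holds on $Y$. Hence both $v^jY$ and

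$$Y_j=\{y\in Y:v^jy\in Y'\}$$

are submodules. The $Y_j$ increase, so $Y_k=Y_{k+1}$ for some $k$. If $v^{k+1}y\in Y'$, then $v^ky\in Y'$. Therefore

$$Y'\cap v^{k+1}Y\subseteq vY'\subseteq JY'. \tag{8}$$

Each layer $v^jY/v^{j+1}Y$ is annihilated by $J_i$. It is also small, because

$$\tau^{-j}(s)\,v^jY=v^jsY\subseteq v^jJY=Jv^jY.$$

By induction, its submodule $(Y'\cap v^jY)/(Y'\cap v^{j+1}Y)$ is small. Taking extensions for $0\le j\le k$ shows that $Y'/(Y'\cap v^{k+1}Y)$ is small. By (8), so is $Y'$. The case $i=0$ is the lemma. ∎

**Proof of Theorem 5.5.** Consider the quotient of row vectors

$$Y=\widehat R^n/\widehat R^n(1-T).$$

We have $Y/JY=\Lambda[D]^n/\Lambda[D]^n(1-\sigma T)$. The ring $\Lambda[D]$ is commutative, so the adjugate identity shows that $\Delta$ annihilates this quotient. Thus $Y$ is small.

Let $\bar c$ be the class of $c$ in $Y$. By Lemma A.2, the submodule $\widehat R\bar c$ is small. Hence $s\bar c=\theta\bar c$ for some $s\in\mathcal S$ and $\theta\in J$. Put $\widehat L=s-\theta$. For some $\widehat Z\in\widehat R^n$, we have

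$$\widehat Lc=\widehat Z(1-T),\qquad\sigma\widehat L=s.$$

It remains to descend to $R$. Consider the $R$-linear map

$$\Phi:R\oplus R^n\to R^n,\qquad\Phi(L,Z)=Lc-Z(1-T).$$

By flatness, the kernel of its extension to $\widehat R$ is generated by the image of $\ker\Phi$. So there is a finite expression

$$(\widehat L,\widehat Z)=\sum_j\rho_j(L_j,Z_j),\qquad\rho_j\in\widehat R,\quad(L_j,Z_j)\in\ker\Phi.$$

Each $\sigma(\rho_j)$ lies in $\Lambda[D]\subseteq R$. The pair $(L,Z)=\sum_j\sigma(\rho_j)(L_j,Z_j)$ therefore belongs to $\ker\Phi$, and

$$\sigma L=\sum_j\sigma(\rho_j)\sigma(L_j)=\sigma\widehat L=s.$$

This is a certificate. ∎

### A.3 Section 6 proofs

**Proof of Corollary 6.1.** Apply Theorem 4.3 to the disjoint union, and compute $\mathcal W^N(x,y)$ by Proposition 3.2. Membership of an algebraic point in this set is decidable. The two special cases follow from Example 4.2. ∎

**Proof of Theorem 6.2.** We claim that the attractors are equal if and only if some strictly positive weightings give equal measures. One direction follows by taking supports.

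For the other, consider either IFS, with attractor $K$. There is a $\beta$ such that $0<\mathcal H^\beta(K)<\infty$ and the pieces $g_e(K)$ intersect pairwise in $\mathcal H^\beta$-null sets. Under the open set condition this is Hutchinson's theorem (1981, §5). For a tile system, take $\beta=d$: the pieces cover $K$, and their volumes sum to its volume.

In both cases $g_e$ scales $\mathcal H^\beta$ by $|\det A_e|^{\beta/d}$. The normalized restriction of $\mathcal H^\beta$ to $K$ therefore solves (3) with the positive weights $p_e=|\det A_e|^{\beta/d}$. This measure depends only on $K$, because $\beta$ is its Hausdorff dimension. Equal attractors thus give equal measures, which proves the claim.

By Corollary 6.1, the claim reduces equality of attractors to the existence of a strictly positive point in a computable semialgebraic set. This is decidable (Tarski, 1951). ∎

**Proof of Theorem 6.3.** The dimension count below is a version of Tamari's argument for the Ore condition in group rings of amenable groups.

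*Positive ratios.* Replace $\mathcal X$ by $\mathcal X\times\{\pm1\}$. Each edge $e$ gives an edge from $(e^-,\epsilon)$ to $(e^+,\epsilon\operatorname{sign}A_e)$, with map $|A_e|z+\epsilon r_e$ and weight $p_e$. The measure at $(x,1)$ is $\eta_x^p$. We may therefore assume that $0<A_e<1$.

Put $M_v(t)=\int e^{tz}\,d\eta_v^p(z)$ for $v\in\mathcal X$, and $f=M_x-M_y$. Let $q\le2^{\operatorname{poly}(b)}$ be a common denominator of the data.

*A functional equation.* Let $B_j$ be the set of products of at most $j$ ratios, so that $B_0=\{1\}$ and $|B_j|\le(j+1)^{|\mathcal E|}$. Comparing this bound with $(1+1/n)^j$ gives some $j\le\operatorname{poly}(b)$ with

$$n|B_{j+1}|<(n+1)|B_j|. \tag{9}$$

Introduce unknowns $u_{\lambda,v}$ for $\lambda\in B_{j+1}$ and $v\in\mathcal X$. For $\lambda\in B_j$, consider the following linear forms over $\mathbb Q(w)$:

$$E_{\lambda,v}=u_{\lambda,v}-\sum_{e^-=v}p_e\,w^{q^{j+1}\lambda r_e}\,u_{\lambda A_e,e^+},\qquad F_\lambda=u_{\lambda,x}-u_{\lambda,y}.$$

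All exponents of $w$ are integers. By (9), these forms are linearly dependent. The forms $E_{\lambda,v}$ alone are independent: in a proposed relation, take the largest $\lambda$ that occurs and examine the coefficient of $u_{\lambda,v}$. Every dependency thus has a nonzero coefficient on some $F_\lambda$.

The number of forms and the exponents of $w$ are at most $2^{\operatorname{poly}(b)}$ in absolute value. Clear denominators and choose a dependency whose coefficients are signed minors. Its coefficients $l_\lambda$ on the $F_\lambda$ are integer polynomials, not all zero, whose degrees and coefficient bit lengths are at most $2^{\operatorname{poly}(b)}$.

Substitute $u_{\lambda,v}=M_v(\lambda t)$ and $w=e^{t/q^{j+1}}$. The forms $E_{\lambda,v}$ vanish by (3), leaving

$$\sum_{\lambda\in B_j}l_\lambda\big(e^{t/q^{j+1}}\big)f(\lambda t)=0. \tag{10}$$

*The first unequal moment.* Let $\kappa$ be the least order of vanishing of any $l_\lambda$ at $w=1$. The integers $h_\lambda=l_\lambda^{(\kappa)}(1)/\kappa!$ are not all zero and have bit length at most $2^{\operatorname{poly}(b)}$. Suppose $f\ne0$ has order $k$ at zero. The coefficient of $t^{k+\kappa}$ in (10) gives

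$$\sum_\lambda h_\lambda\lambda^k=0.$$

At least two terms are nonzero. Let $\lambda_1>\lambda_2$ be the two largest indices of nonzero terms. Then $(\lambda_1/\lambda_2)^k\le\sum_\lambda|h_\lambda|$. Both indices lie in $(0,1]\cap q^{-j}\mathbb Z$, so $\lambda_1/\lambda_2\ge1+q^{-j}$. Hence

$$k\le q^j\log_2\sum_\lambda|h_\lambda|\le2^{\operatorname{poly}(b)}.$$

*Space.* By the proof of Proposition 3.2, the moments up to this order solve a nonsingular rational linear system of total bit length $2^{\operatorname{poly}(b)}$. Its entries are sums of products of binomial coefficients and powers of the input numbers. These entries, and the determinants in Cramer's rule, are computable by uniform circuits of depth polylogarithmic in that length (for determinants, see Berkowitz, 1984). The moments can therefore be compared in space polynomial in $b$. ∎

## B Limitations and future work

We do not decide equality for arbitrary self-affine measures, or for self-similar measures with arbitrary rotations in dimension three or more. By the Tits alternative, the linear groups in the remaining cases contain nonabelian free subgroups, and annihilating operators of our kind need not exist. For example, suppose two linear contractions $g_1,g_2$ freely generate a free group. Each alone has the invariant measure $\delta_0$, but $1-g_1$ and $1-g_2$ have no nonzero common left multiple in the group ring. Proposition 3.2 still gives a finite order in these cases, and it remains open whether one can compute it.

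Theorem 4.3 gives no running time, and we do not know whether the exponential bound in Theorem 6.3 can be made polynomial. Finally, Theorem 6.2 relies on a canonical measure on each attractor, so it does not decide equality of self-similar sets with arbitrary overlaps.
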